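# Averaging Local Least Squares Slopes: A Counterexample and a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee (2002, Theorem 1) states that a weighted average of least squares slopes, fitted in bins of side $h$, is a $\sqrt T$-asymptotically normal estimator of the average derivative $\delta$. That theorem is false, so it has no proof, simpler or otherwise. A short variance calculation refutes it whenever the errors are normal with positive variance. Moreover, no estimator is $\sqrt T$-consistent for all the regression functions it allows, even with uniform regressors.

We give a short proof of a corrected theorem. Keep the original assumptions on the model, and let the density of the $l\le3$ regressors be bounded away from zero on a regular support, such as a cube. If $Th^l/\log T\to\infty$ and $Th^4\to0$, then $\sqrt T\,h(\hat\delta-\delta)$ converges to $N(0,12\sigma_u^2I)$, where $\sigma_u^2$ is the error variance. For any $l$, the same limit holds around the conditional mean of $\hat\delta$ when $h\to0$ and $Th^l/\log T\to\infty$.

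JEL codes: C13, C14

Keywords: Average derivative, Partitioning estimator, Rate of convergence

# 1 Introduction

Consider independent, identically distributed observations $(Y_t,X_t)$ satisfying

$$Y_t=m(X_t)+u_t,\qquad E(u_t\mid X_t)=0,\qquad t=1,\dots,T,$$

where $X_t\in\mathbb R^l$ has density $f$ and covariance matrix $\Sigma$. Write $Dm$ for the gradient of $m$. The parameter of interest is the average derivative $\delta=E[Dm(X)]$, which in an index model is proportional to the vector of index coefficients.

Härdle and Stoker (1989) estimate $\delta$ at the rate $\sqrt T$ when $f$ is smooth and vanishes on the boundary of its support. Banerjee (2002) proposes an estimator $\hat\delta$ intended to need neither condition. His main theorem asserts that, under assumptions A1–A4 below,

$$\sqrt T(\hat\delta-\delta)\xrightarrow{D}N\big(0,\ \mathrm{Var}(Dm(X))+\sigma_u^2\Sigma^{-1}\big).\tag{1}$$

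**Statement (1) cannot be proved, because it is false.** The precision of a slope fitted inside a bin depends on the spread of the regressors in that bin. This spread is of order $h$, whereas (1) uses their spread over the whole support.

We prove three results. Theorem 1 refutes (1) for normal errors. Theorem 2 shows that no other bin size or estimator can restore (1) under the same assumptions on the model. Theorem 3 finds the actual limit law, under an added condition on the design and different conditions on $h$. None of the proofs uses a lemma from Banerjee's paper.

The closest earlier negative result that we know is that of Yu (2014). He shows that the direct average derivative estimator misses the $\sqrt T$ rate when the density is nonzero on the boundary. Cattaneo and Farrell (2013) and Cattaneo, Farrell and Feng (2020) develop a general theory of least squares on partitions, including linear representations and asymptotic normality. Theorem 3 is an elementary result of their kind, for one functional and without continuity of $f$, and we claim no novelty for the method of linearisation. Theorem 2 combines Le Cam's two-point method (see Tsybakov, 2009, Chapter 2) with the category argument familiar from the Banach–Steinhaus theorem.

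A journal article, Banerjee (2007), also asserts asymptotic normality of the binned estimator. We have seen only its abstract, and all our statements concern the 2002 discussion paper.

# 2 The Method of Estimation

Let $f$ have support $S\subset[0,1]^l$. Divide $(0,1]^l$ into half-open cubes $H_r$ with centres $c_r$ and side $h=h_T$, where $1/h$ is an integer. Write $t\in r$ when $X_t\in H_r$. Let $T_r$ be the number of such $t$, and put $w_r=T_r/T$.

Fix $p\ge l+2$. Call a bin *retained* if $H_r\subset S$, and *active* if it is retained and $T_r\ge p$. In each active bin, let $\hat\beta_r$ be the slope in the least squares regression of $Y_t$ on a constant and $X_t$.[^1]

**Definition 1 (Banerjee, 2002).** *The estimator is $\hat\delta=\sum_{r\text{ active}}w_r\hat\beta_r$. An empty sum is zero.*

All our calculations use coordinates local to the bin. For $t\in r$, put

$$Z_t=\frac{X_t-c_r}{h}\in[-\tfrac12,\tfrac12]^l,\qquad \bar Z_r=\frac1{T_r}\sum_{t\in r}Z_t,\qquad Q_r=\frac1{T_r}\sum_{t\in r}(Z_t-\bar Z_r)(Z_t-\bar Z_r)'.$$

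Since $X$ has a density, $Q_r$ is almost surely invertible in every active bin. Set $A_t=Q_r^{-1}(Z_t-\bar Z_r)$ if $X_t$ lies in an active bin $H_r$, and $A_t=0$ otherwise. The least squares formula becomes

$$\hat\delta=\frac1{Th}\sum_{t=1}^TA_tY_t.\tag{2}$$

In each active bin,

$$\sum_{t\in r}A_t=0,\qquad\sum_{t\in r}A_tZ_t'=T_rI,\qquad\sum_{t\in r}A_tA_t'=T_rQ_r^{-1}.\tag{3}$$

We write $\mathcal X=(X_1,\dots,X_T)$ for the design, and $W=\sum_{r\text{ active}}w_r$ for the fraction of the sample that is used. A subscript 1 on $\delta$, $\hat\delta$ or $x$ denotes the first coordinate.

[^1]: The source's displayed formula for the bin mean divides by $T$ instead of $T_r$. We follow its text, which specifies least squares with an intercept. The source also permits rectangular bins; we treat cubes throughout.

# 3 Distributional Properties

## 3.1 Large Sample Results

Banerjee's assumptions are the following.

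- **A1** The support $S\subset[0,1]^l$ is compact, and $f\le C$.
- **A2** The function $m$ is twice differentiable on $[0,1]^l$, with bounded second derivative.
- **A3** $E(u_t^2\mid X_t)=\sigma_u^2<\infty$.
- **A4** $\sqrt T\,h\to0$ and $\log T/(Th)\to0$.

For $l>1$, the source leaves open whether A4 restricts the side of a bin or its volume. Case (i) of the next theorem covers the first reading, and case (ii) gives counterexamples under the second. For $l=1$ the readings coincide.

**Theorem 1.** *Assume A1 and A2, and let $u_t\sim N(0,\sigma_u^2)$ be independent of $X_t$, with $\sigma_u>0$. Suppose that either*

*(i) $\sqrt T\,h\to0$, or*

*(ii) $S=[0,1]^l$, $h\to0$ and $Th^l\to\infty$.*

*Then*

$$\Pr\{1\le\sqrt T(\hat\delta_1-\delta_1)\le2\}\to0.$$

*In particular, (1) fails.*

Banerjee's simulation model is itself a counterexample. It has $X\sim U[0,1]$, $m(x)=1-x+x^2$, normal errors and $h\sim T^{-3/4}\sqrt{\log T}$, and it satisfies A1–A4.

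The faulty step occurs in the proofs of his Lemmas 2 and 4; see his equation (6). There the sample covariance matrix of the regressors within a bin is taken to converge to $\Sigma$. That matrix is $h^2Q_r$, which converges to zero.

The next theorem applies to every estimator, including those that know $f$ and $\sigma_u$.

**Theorem 2.** *Let $u_t\sim N(0,\sigma_u^2)$ be independent of $X_t$, with $\sigma_u>0$. Suppose that either*

*(i) $f=1$ on $[0,1]^l$ and $\gamma>2/5$, or*

*(ii) $f(x)=1+\frac12\sum_{j\ge1}j^{-2}\cos(2\pi2^jx_1)$ on $[0,1]^l$ and $\gamma>1/4$.*

*For every sequence of real-valued estimators $\tilde\delta_T$ there is a fixed $m\in C^2([0,1]^l)$ under which $T^\gamma(\tilde\delta_T-\delta_1)$ is not bounded in probability.*

Both densities satisfy A1 and are bounded away from zero. Taking $\gamma=1/2$ shows that no estimator satisfies (1) throughout the model A1–A3.

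For the corrected theorem we add a condition on the design and replace A4.

- **B1** $f\ge c>0$ on $S$, and the retained bins cover $S$ except for a set of volume $O(h)$.
- **B2** $h\to0$ and $Th^l/\log T\to\infty$.

The covering condition is automatic when $S=[0,1]^l$. Banerjee appeals to positivity of $f$ when discussing A1, although A1 does not state it. As in his paper, no smoothness of $f$ and no error moments beyond the second are assumed.

**Theorem 3.** *Assume A1–A3, B1 and B2, and put $\bar\delta=E(\hat\delta\mid\mathcal X)$. Then, for every $l$,*

$$\bar\delta=\frac1T\sum_{t=1}^TDm(X_t)+O_P(h),\tag{4}$$

$$\sqrt T\,h\,(\hat\delta-\bar\delta)\xrightarrow{D}N(0,12\sigma_u^2I).\tag{5}$$

*Consequently:*

*(a) $\hat\delta-\delta=O_P\big(h+1/(\sqrt T\,h)\big)$.*

*(b) If also $Th^4\to0$, which is compatible with B2 exactly when $l\le3$, then*

$$\sqrt T\,h\,(\hat\delta-\delta)\xrightarrow{D}N(0,12\sigma_u^2I).$$

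*(c) If $l=1$ and A4 holds, then (1) is true when $\sigma_u=0$, and $|\hat\delta-\delta|\to\infty$ in probability when $\sigma_u>0$.*

For $l=1$, A4 implies B2. Under B1, part (c) therefore settles the univariate case of (1) for every error law allowed by A3: it holds if and only if there is no noise.

For $l\le3$, choosing $h$ of order $T^{-1/4}$ in (a) gives $\hat\delta-\delta=O_P(T^{-1/4})$. By Theorem 2(ii), no estimator attains a larger exponent throughout the model A1–A3, B1. So in these dimensions Banerjee's estimator, with wider bins, has the best possible exponent.

## 3.2 Small Sample Results

The variance bound behind Theorem 1 (Lemma 1 in the Appendix) holds at every sample size. Take $S=[0,1]$, $p=3$ and $k=1/h$ bins. At most $2k$ observations are discarded, so

$$E(\hat\delta-\delta)^2\ge\frac{4\sigma_u^2k^2}{T}\Big(1-\frac{2k}T\Big).$$

For $T=50,200,400$, the source's rule $k=\lfloor(T^{3/2}/\log T)^{1/2}\rfloor$ gives $k=9,23,36$. With $\sigma_u^2=1$, the mean squared errors are then at least $4.1$, $8.1$ and $10.6$. The values in its Table 1 are about $0.68$, $0.19$ and $0.086$. These simulations do not agree with the estimator and bin rule as printed, and we do not know the reason.

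## 3.3 Comparison with the Härdle–Stoker Method

Under its own assumptions, the Härdle–Stoker estimator has influence function $Dm(X)-\delta+\mathcal L(X)u$, where $\mathcal L=-Df/f$. See Newey and Stoker (1993) for the efficiency theory.

The proof of Theorem 3 shows that binning replaces the score $\mathcal L(X)$ by the sawtooth function $12Z/h$. This function has covariance matrix asymptotic to $12h^{-2}I$, which grows as the bins shrink. Thus the matrix $\Sigma^{-1}$ in (1) should be the inverse of the within-bin covariance $h^2I/12$.

# 4 Conclusion

The $\sqrt T$ limit theorem for the average of binwise slopes is false, and no estimator satisfies it throughout the stated model. Under the added design condition B1 and the bin condition B2, the fluctuations of the estimator around its conditional mean are asymptotically normal at the rate $\sqrt T\,h$. For $l\le3$ and $Th^4\to0$ the limit can be centred at $\delta$. We have not proved a limit law centred at $\delta$ for $l\ge4$, or one for designs that violate B1.

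# Appendix

Lemmas 1, 2 and 3 serve Theorems 1, 2 and 3 respectively. The three arguments can be read independently.

**Lemma 1.** *Under A3, $\mathrm{Var}(\sqrt T\hat\delta_1\mid\mathcal X)\ge4\sigma_u^2W/h^2$.*

**Proof of Lemma 1.** By (2) and (3),

$$\mathrm{Var}(\sqrt T\hat\delta\mid\mathcal X)=\frac{\sigma_u^2}{h^2}\sum_{r\text{ active}}w_rQ_r^{-1}.$$

The entry $(Q_r)_{11}$ is the variance of numbers in $[-\frac12,\frac12]$, so it is at most $\frac14$. By the Cauchy–Schwarz inequality, $(Q_r^{-1})_{11}\ge1/(Q_r)_{11}\ge4$. ∎

For the next lemma, let $\|g\|$ be the largest supremum of $|g|$ and the absolute values of its first and second partial derivatives. This norm makes $C^2=C^2([0,1]^l)$ a Banach space. Write $\delta_1(g)=\int(\partial g/\partial x_1)f$, a continuous linear functional on $C^2$.

**Lemma 2.** *Fix $f$ and $\gamma$, and let the errors be as in Theorem 2. Suppose there are $g_T\in C^2$ with*

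$$\|g_T\|\to0,\qquad T\int g_T^2f\to0,\qquad T^\gamma|\delta_1(g_T)|\to\infty.$$

*Then no sequence of estimators satisfies $T^\gamma(\tilde\delta_T-\delta_1(m))=O_P(1)$ for every $m\in C^2$.*

**Proof of Lemma 2.** Let $P_m$ be the law of the sample of size $T$. The Kullback–Leibler divergence between $P_m$ and $P_{m+g}$ is $T\int g^2f/(2\sigma_u^2)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives

$$\sup_B|P_m(B)-P_{m+g}(B)|\le\frac1{2\sigma_u}\Big(T\int g^2f\Big)^{1/2}.\tag{6}$$

Suppose that such estimators exist. Then $C^2$ is the union over $N=1,2,\dots$ of the sets

$$F_N=\Big\{m:\ P_m\big(T^\gamma|\tilde\delta_T-\delta_1(m)|\le N\big)\ge\tfrac34\ \text{ for all }T\Big\}.$$

Each $F_N$ is closed. To see this, let $m_n\in F_N$ tend to $m$, and fix $T$ and $\eta>0$. For large $n$, the event $\{T^\gamma|\tilde\delta_T-\delta_1(m)|\le N+\eta\}$ has $P_{m_n}$-probability at least $\frac34$. By (6) the same holds under $P_m$. Now let $\eta\downarrow0$.

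By Baire's theorem, some $F_N$ has an interior point $m$. For large $T$ we then have $m+g_T\in F_N$ and $T^\gamma|\delta_1(g_T)|>2N$. The event $\{T^\gamma|\tilde\delta_T-\delta_1(m)|\le N\}$ therefore has probability at least $\frac34$ under $P_m$ and at most $\frac14$ under $P_{m+g_T}$. This contradicts (6), because $T\int g_T^2f\to0$. ∎

**Lemma 3.** *Assume A1, B1 and B2.*

*1) There is a constant $K$ such that, with probability tending to one, every retained bin is active and $\max_t|A_t|\le K$.*

*2) $E(Z_tZ_t')\to I/12$ and $T^{-1}\sum_t|A_t-12Z_t|^2\xrightarrow{P}0$.*

**Proof of Lemma 3.** Write $Z=z_h(X)$ for the local coordinate of a generic observation. For a bin with $\pi_r=\Pr(X\in H_r)>0$, let $\mu_r$ and $\Sigma_r$ be the mean and covariance matrix of $Z$ given $X\in H_r$.

1) In a retained bin, $ch^l\le\pi_r\le Ch^l$, and the conditional density of $Z$ is at least $c/C$ on $[-\frac12,\frac12]^l$. Hence, for every vector $v$,

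$$v'\Sigma_rv=\min_bE[(v'Z-b)^2\mid X\in H_r]\ge\frac{c}{12C}|v|^2.\tag{7}$$

Bernstein's inequality states that independent centred variables, bounded by $b$ and with total variance at most $V$, have a sum exceeding $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2bx/3)\}$.

Let $g(z)$ be any of $1$, $z_i$, $z_iz_j$. Apply the inequality to the centred versions of $g(Z_t)1\{X_t\in H_r\}$, with $b=2$, $V=T\pi_r$ and $x=\varepsilon T\pi_r$. For $0<\varepsilon\le1$ and a retained bin, this gives

$$\Pr\Big\{\Big|\frac1{T\pi_r}\sum_{t\in r}g(Z_t)-E[g(Z)\mid X\in H_r]\Big|>\varepsilon\Big\}\le2e^{-c\varepsilon^2Th^l/4}.$$

For large $T$ there are at most $h^{-l}\le T$ bins. By B2 and a union bound, uniformly over retained bins,

$$\frac{T_r}{T\pi_r}\xrightarrow{P}1,\qquad\bar Z_r-\mu_r\xrightarrow{P}0,\qquad Q_r-\Sigma_r\xrightarrow{P}0.\tag{8}$$

Also $T\pi_r\ge cTh^l\to\infty$. So with probability tending to one, every retained bin has $T_r\ge p$ and $Q_r\ge cI/(24C)$. Since $|Z_t-\bar Z_r|\le\sqrt l$, we may take $K=24C\sqrt l/c$.

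2) By Lebesgue's differentiation theorem, for almost every $x\in S$ the bin $H_r$ containing $x$ satisfies $h^{-l}\int_{H_r}|f(y)-f(x)|\,dy\to0$. As $f(x)>0$, the conditional law of $Z$ in that bin tends in total variation to the uniform law on $[-\frac12,\frac12]^l$. Along these bins, therefore,

$$\mu_r\to0,\qquad\Sigma_r\to I/12.\tag{9}$$

Bounded convergence gives $E(ZZ')\to I/12$.

Put $a_h(x)=\Sigma_r^{-1}(z_h(x)-\mu_r)$ on each retained bin $H_r$, and $a_h=0$ elsewhere. By (7), these functions are uniformly bounded. By (7), (8) and part 1),

$$\max_t|A_t-a_h(X_t)|\xrightarrow{P}0.$$

The bins that are not retained have total probability $O(h)$. On the others, (9) and bounded convergence apply. Hence $E|a_h(X)-12Z|^2\to0$. Markov's inequality gives $T^{-1}\sum_t|a_h(X_t)-12Z_t|^2\xrightarrow{P}0$, and the claim follows. ∎

**Proof of Theorem 1.** Put $U=\sqrt T(\hat\delta_1-\delta_1)$. By (2), $U$ is normal given $\mathcal X$. On $\{W>0\}$, Lemma 1 bounds its conditional density, so

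$$\Pr(1\le U\le2\mid\mathcal X)\le\frac{h}{2\sigma_u\sqrt{2\pi W}}.\tag{10}$$

(i) If $W>0$, then $W\ge1/T$, and the bound in (10) is at most $\sqrt T\,h/\sigma_u\to0$. If $W=0$, then $U=-\sqrt T\delta_1$, which lies outside $[1,2]$ for all large $T$.

(ii) Every bin is retained, and each inactive bin holds fewer than $p$ observations. So $W\ge1-p/(Th^l)\to1$, and the bound in (10) again tends to zero.

In both cases $\Pr(1\le U\le2)\to0$. Under (1), $U$ would have a normal limit with variance at least $\sigma_u^2(\Sigma^{-1})_{11}>0$. Such a limit gives $[1,2]$ positive probability. ∎

**Proof of Theorem 2.** We exhibit the functions required by Lemma 2.

(i) Choose $a$ with $2/5<a<\gamma$. Put $n=\lceil T^{1/5}\rceil$ and $g_T(x)=T^{-a}x_1^n$. Then

$$\|g_T\|\le n^2T^{-a}\to0,\qquad T\int g_T^2f=\frac{T^{1-2a}}{2n+1}\to0,\qquad T^\gamma\delta_1(g_T)=T^{\gamma-a}\to\infty.$$

(ii) The function $f$ is a density, with values between $1-\pi^2/12>0$ and $2$. Choose $a$ with $1/2<a<\gamma+1/4$. For $T\ge16$, put $j=\lfloor\frac14\log_2T\rfloor$ and $g_T(x)=T^{-a}\sin(2\pi2^jx_1)$. Then

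$$\|g_T\|\le4\pi^2T^{1/2-a}\to0,\qquad T\int g_T^2f\le T^{1-2a}\to0.$$

By orthogonality of the cosines,

$$T^\gamma\delta_1(g_T)=\frac{\pi2^j}{2j^2}\,T^{\gamma-a}\ge\frac{\pi}{4j^2}\,T^{\gamma+1/4-a}\to\infty.\qquad∎$$

**Proof of Theorem 3.** We first prove (4). For $t\in r$, Taylor's theorem and A2 give

$$m(X_t)=m(c_r)+h\,Z_t'Dm(c_r)+\rho_t,$$

with $\rho_t=O(h^2)$ uniformly in $t$. By (2) and (3),

$$\bar\delta=\frac1{Th}\sum_tA_tm(X_t)=\sum_{r\text{ active}}w_rDm(c_r)+\frac1{Th}\sum_tA_t\rho_t.$$

On the event in part 1) of Lemma 3, the last term is $O(h)$ and the active bins are exactly the retained ones. For $t\in r$ we have $Dm(c_r)=Dm(X_t)+O(h)$, uniformly. Finally, $Dm$ is bounded, and the fraction of observations outside the retained bins has expectation $O(h)$ by A1 and B1. This proves (4).

For (5), use (2) to write

$$\sqrt T\,h\,(\hat\delta-\bar\delta)=\frac1{\sqrt T}\sum_t12Z_tu_t+\frac1{\sqrt T}\sum_t(A_t-12Z_t)u_t.$$

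Given $\mathcal X$, the second term has mean square $\sigma_u^2T^{-1}\sum_t|A_t-12Z_t|^2$. This tends to zero in probability by Lemma 3, so the term is $o_P(1)$ by the conditional Chebyshev inequality.

For each $T$, the vectors $12Z_tu_t$ are independent, identically distributed and centred. Their covariance matrix is $144\sigma_u^2E(ZZ')$, which tends to $12\sigma_u^2I$. They are bounded in norm by $6\sqrt l\,|u_t|$, and $Eu_t^2<\infty$, so Lindeberg's condition holds. The Lindeberg–Feller theorem proves (5).

By (4), $\bar\delta-\delta=O_P(T^{-1/2}+h)$. Together with (5), this gives (a). It also gives (b), because $\sqrt T\,h\,(T^{-1/2}+h)\to0$ when $Th^4\to0$.

For (c), let $l=1$ and assume A4. If $\sigma_u=0$, then $\hat\delta=\bar\delta$ almost surely and the remainder in (4) is $o_P(T^{-1/2})$. The ordinary central limit theorem for $Dm(X_t)$ then yields (1). If $\sigma_u>0$, part (b) applies, since A4 implies $Th^4\to0$. Thus $\sqrt T\,h\,(\hat\delta-\delta)$ has a limit law with no atom at zero, while $\sqrt T\,h\to0$. Hence $|\hat\delta-\delta|\to\infty$ in probability. ∎
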